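# How many cells does path planning in a partitioned flow field need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many path planners replace a flow field by one that is constant on each of $N$ convex cells. We study how large $N$ must be for all optimal costs to be reproduced within $\varepsilon$. We consider steady $C^2$ flows slower than the vehicle, on a convex domain in $\mathbb R^d$, with cell values obtained by sampling or averaging. A Cartesian grid can need order $\varepsilon^{-d}$ cells. We construct a bent grid with $O(\varepsilon^{-2d/3})$ cells that serves all flows obeying given bounds. On it, minimum time and minimum energy are accurate to $\varepsilon$, and optimal plans are $\varepsilon$-optimal in the true flow. For $d=2,3$, no partition chosen independently of the flow achieves a better order. For planar flows whose curves of constant speed cross the streamlines and are more curved than the optimal paths, a fitted partition has only $O(\varepsilon^{-7/6})$ cells. For travel time in a radial flow, this is optimal among all convex partitions up to a logarithm.

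**Keywords:** optimal path planning, flow field partitioning, superconvergence, discrepancy.

## 1 Introduction

An Autonomous Underwater Vehicle (AUV) plans its route from a forecast of the currents. The forecast is usually too detailed to optimize over directly, so it is first simplified. One common simplification divides the domain into convex cells and assigns a constant flow to each [2, 3]. The vehicle then crosses cells along straight segments, and a path is described by its junctions with the cell boundaries.

Planning in such a model has received much attention. Zhai, Hou, Zhang and Zhou [1] combine a search over cell sequences with the method of evolving junctions. Other algorithms are due to Reif and Sun [4] and Soulignac [5], and there is a parallel literature on weighted and anisotropic regions [6, 7, 8]. These methods take the partition as given, and their running times grow with the number of cells.

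The vehicle, however, moves in the original flow. In the ocean experiments of [1], paths planned on the partition take on average about 2% to 11% longer than those of the level set method. This raises the question of how accurate a partition can be, and how it should be chosen. Cells of diameter $h$ change the flow by $O(h)$, so accuracy $\varepsilon$ is reached with $O(\varepsilon^{-d})$ cells. To our knowledge, no better general bound was known. One might expect the errors to cancel along a path, as in the midpoint rule. But a planner seeks out the favorable side of each cell, and on a Cartesian grid it can stay on that side for the whole trip.

Related error estimates concern other approximations, such as semi-Lagrangian schemes [9] and graphs in an exactly known wind [10]. Davydov [11] shows that thin convex cells improve the piecewise constant approximation of a scalar function in $L^p$. The closest earlier work is that of Kolountzakis [12]. He proves that every two-coloring of an $n\times n$ checkerboard has discrepancy at least $c\sqrt n$ on some segment, and that a random coloring has discrepancy $O(\sqrt{n\log n})$ on all segments. In our problem the error pattern is dictated by the cells, and the path adapts to it.

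In this paper we show that cancellation can be forced by curving the grid. We work with steady $C^2$ flows slower than the vehicle, on a convex domain, and with sampled or averaged cell values. Our contributions are as follows.

1. *A grid of order $3/2$.* One explicit partition with $O(\varepsilon^{-2d/3})$ cells is $\varepsilon$-accurate for all flows obeying given bounds and all pairs of endpoints (Theorem 4.1). The guarantee covers time and energy, and includes the true cost of the planned path.
2. *A fitted partition.* In the plane, $O(\varepsilon^{-7/6})$ cells suffice when the curves of constant speed are transversal to the streamlines and more curved than the optimal paths (Theorem 4.2).
3. *Lower bounds for travel time.* For $d=2,3$, the first count has optimal order among all flow-independent convex partitions (Theorem 5.1). For a planar radial flow, the second is optimal up to a logarithm among all convex partitions (Theorem 5.2). For radial flows in any dimension, the count $\varepsilon^{-d/2}$ suggested by the midpoint rule is unattainable.

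Several tools are borrowed. Our oscillation estimate is a variant of van der Corput's second derivative test [13]. The fitted partition uses tangential continuity across edges, as in Regge calculus [14]. The lower bounds use the Fourier slice identity, as in [12], and the fact that a radial flow produces the Funk metric, whose geodesics are straight [15].

Section 2 states the problem and Section 3 constructs the partitions. Sections 4 and 5 give the upper and lower bounds. The proofs are collected in the Appendix.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior, and let $U\supset\Omega$ be open, bounded and convex. The vehicle stays in $\Omega$ and obeys $\dot x=u(x)+v$ with $|v|\le1$. For fixed $0<\vartheta<1$ and $\Lambda>0$, the flow belongs to
$$\mathcal U=\{u\in C^2(U;\mathbb R^d):\ |u|\le\vartheta,\ |Du|\le\Lambda,\ |D^2u|\le\Lambda\}.$$

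As in [1], the cost is either the travel time or the energy $\int(|v|^2+C_0)\,dt$, where $C_0>0$. In a constant flow $q$, the least time for a displacement $a$ is
$$F^t(q,a)=\frac{\sqrt{(q\cdot a)^2+(1-|q|^2)|a|^2}-q\cdot a}{1-|q|^2}.$$
Put $s=\sqrt{|q|^2+C_0}$. Making the displacement in time $t\ge F^t$ at constant velocity costs the energy $2s|a|-2q\cdot a+(st-|a|)^2/t$. The least energy is therefore
$$F^e(q,a)=2s|a|-2q\cdot a+\frac{(sF^t-|a|)_+^2}{F^t}.$$
Write $F$ for either function. For a Lipschitz path $\gamma$ in $\Omega$, the cost of following $\gamma$ at the best speed is
$$J(\gamma)=\int F(u(\gamma),\gamma')\,dt .$$
Let $T(x,y)$ be the infimum of $J$ over paths from $x$ to $y$. The *excess* of such a path is $E(\gamma)=J(\gamma)-T(x,y)$.

A *partition* $P$ is a finite family of convex polytopes $R_\alpha\subset U$ that cover $\Omega$ and have nonempty, disjoint interiors, together with sample points $z_\alpha\in R_\alpha$. The flow on $R_\alpha$ is replaced by $u(z_\alpha)$. Cell averages are treated in Remark 4.1. On a common boundary the vehicle may use any adjacent cell, so
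$$J_P(\gamma)=\int\min_{\alpha:\,\gamma(t)\in R_\alpha}F(u(z_\alpha),\gamma')\,dt .$$
Let $T_P(x,y)$ be the infimum of $J_P$ over all paths from $x$ to $y$. We call $P$ *$\varepsilon$-accurate* if, for all $x,y\in\Omega$ and all paths $\gamma$ from $x$ to $y$,
$$|T_P(x,y)-T(x,y)|\le\varepsilon,\qquad E(\gamma)\le2\big(J_P(\gamma)-T_P(x,y)\big)+\varepsilon. \tag{1}$$
The second inequality says that a nearly optimal plan for the partition is nearly optimal in the true flow.

We call $P$ *$K$-regular* if each cell has diameter at most $K$ times its inradius. Constants $c,C>0$ depend only on $\Omega,U,\vartheta,\Lambda,C_0$ and, in statements about a particular flow or a given $K$, on these as well.

## 3 Our Method

### 3.1 Optimal paths and bent functions

We first record the properties of the true problem that we need. The *speed* of a path means $F(u(\gamma),\gamma')$.

**Lemma 3.1.** *Let $|q|\le\vartheta$. Then $c|a|\le F(q,a)\le C|a|$, and for $a\ne0$, $F$ is a locally $C^{1,1}$ function of $(|q|^2,\,q\cdot a,\,|a|)$. For bounded $a$, the function $G(x,a)=F(u(x),a)^2$ is $C^{1,1}$, and $G-c|a|^2+C|x|^2$ is convex.*

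**Lemma 3.2.** *(a) Optimal paths exist. At unit speed they satisfy $|\gamma''|\le C_1\|Du\|_\infty$, where $C_1$ depends only on $\vartheta$ and $C_0$.*

*(b) There is $\ell_0\in(0,1]$ with the following property. Let $\gamma:[0,\ell]\to\Omega$ have unit speed, with $\ell\le\ell_0$. Let $\gamma_*:[0,\ell]\to\Omega$ be an optimal path of constant speed with the same endpoints. Then*
$$\sup|\gamma-\gamma_*|^2+\int_0^\ell|\gamma'-\gamma_*'|^2\,dt\le C\,E(\gamma).$$

Let $\kappa(u)$ be the supremum of the curvatures of all optimal paths. By (a), $\kappa(u)\le C\|Du\|_\infty$.

We call a $C^2$ function $\varphi$ *$\kappa$-bent* on a compact set if, at each point of that set,
$$D^2\varphi(\tau,\tau)>\kappa|\nabla\varphi|\qquad\text{for all unit vectors }\tau\perp\nabla\varphi .$$
An optimal path cannot follow a level set of a $\kappa(u)$-bent function. We will build the cells along such level sets.

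### 3.2 The bent grid

Fix an upper bound $\kappa$ for $\kappa(u)$ over $\mathcal U$ and over both costs. Choose $\rho>0$ with $18d\rho\kappa<1$, and cover $\Omega$ by open balls $B_j=B(p_j,\rho)$, $j=1,\dots,m$. Define the patches and the seam by
$$Q_j=B_j\setminus\bigcup_{i<j}B_i,\qquad \Gamma=\bigcup_j\partial B_j .$$
On each patch we use the inverted coordinates
$$\Phi^j(x)=(\varphi^j_1,\dots,\varphi^j_d)=\frac{o_j-x}{|x-o_j|^2},\qquad o_j=p_j-8\rho(1,\dots,1).$$
The level set of $\varphi^j_i$ through $x$ is a sphere of curvature $2(x-o_j)_i/|x-o_j|^2$. On $\overline B(p_j,4\rho)$ this is at least $1/(18d\rho)$. Hence each $\varphi_i^j$ is $\kappa$-bent on that ball, and so is $\psi_j=|x-p_j|^2-\rho^2$.

Fix $M\ge1$ such that, for small $h$ and $x\in B_j$, every point of $h\mathbb Z^d$ nearest to $\Phi^j(x)$ has its preimage within $Mh$ of $x$. The grid is built in three steps.

1. Take as sites all $z\in Q_j$, $j=1,\dots,m$, with $\Phi^j(z)\in h\mathbb Z^d$ and $\operatorname{dist}(z,\Gamma)\ge h$.
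2. While some point of $\bigcup_jB_j$ is farther than $Mh$ from all sites, add it as a site.
3. Keep the Voronoi cells that meet $\Omega$, and use their sites as sample points.

Let $\langle t\rangle\in[-\frac12,\frac12)$ denote $t$ minus its nearest integer.

**Proposition 3.1.** *For small $h$, this is a $C$-regular partition with $O(h^{-d})$ cells of diameter $O(h)$. Suppose that $x\in Q_j$, that $\operatorname{dist}(x,\Gamma)>3Mh$, and that each $\varphi_i^j(x)$ is farther than $Ch^2$ from $h(\mathbb Z+\frac12)$. Then the site $z$ nearest to $x$ satisfies*
$$\varphi_i^j(z)-\varphi_i^j(x)=-h\,\langle\varphi^j_i(x)/h\rangle,\qquad i=1,\dots,d. \tag{2}$$

### 3.3 The fitted partition

Let $d=2$, and assume the following.

**(H)** Near $\Omega$, the flow $u$ does not vanish, and there is a $C^2$ diffeomorphism $\Phi=(\varphi_1,\varphi_2)$ onto an open set, with $\varphi_1=\pm|u|$ and $u\cdot\nabla\varphi_2=0$. Moreover, $\varphi_1$ is $\kappa(u)$-bent on $\Omega$.

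Thus the curves of constant speed and the streamlines form a coordinate net, and the former are more curved than the optimal paths.

Put $k=h^{3/4}$. Tile the plane by $h\times k$ rectangles centered on $h\mathbb Z\times k\mathbb Z$. Near $\Phi(\Omega)$, let $\Psi_h$ be the piecewise bilinear interpolant of $\Psi=\Phi^{-1}$ on this tiling. The cells are those images of rectangles under $\Psi_h$ that meet $\Omega$. The sample points are the images of the centers.

**Proposition 3.2.** *For small $h$, this is a partition into $O(h^{-7/4})$ convex quadrilaterals. The inverse $Y=\Psi_h^{-1}$ is defined near $\Omega$, where $Y-\Phi$ is $O(k^2)$ and has local Lipschitz constant $O(k)$.*

## 4 Accuracy

**Theorem 4.1.** *For small $\varepsilon$, the bent grid with $h=c\,\varepsilon^{2/3}$ has $O(\varepsilon^{-2d/3})$ cells. It is $\varepsilon$-accurate for every $u\in\mathcal U$ and for both costs.*

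**Theorem 4.2.** *Let $d=2$, and let $u\in\mathcal U$ satisfy (H) for the chosen cost. For small $\varepsilon$, the fitted partition with $h=c\,\varepsilon^{2/3}$ has $O(\varepsilon^{-7/6})$ cells and is $\varepsilon$-accurate.*

The idea is that the flow error along a path is a sawtooth of height $h$. On an optimal path it averages out, except near a tangency with the grid, which lasts for a time of order $h^{1/2}$. A path that stays tangent for longer pays in excess. The next lemma quantifies this trade.

**Lemma 4.3.** *Let $I$ be a compact interval of length at most $1$, and let $0<h\le1\le A$. Let $\phi:I\to\mathbb R$ be Lipschitz with $\phi'=g+r$. Assume that $g$ is $A$-Lipschitz and that $(t-t_0)g(t)\ge(t-t_0)^2/A$ on $I$ for some $t_0\in\mathbb R$. Put*
$$\Delta=h^{1/2}+h^{-1/4}\|r\|_{L^2(I)} .$$

*(a) Let $\beta:\mathbb R\to[-1,1]$ be Borel. Suppose that, for some $|\mu|\le Ah$, the function $\beta-\mu$ has a primitive bounded by $Ah$. If $b$ is Lipschitz with $|b|,|b'|\le A$, then $\left|\int_Ib\,\beta(\phi)\,dt\right|\le C_A\Delta$.*

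*(b) The set $\{\phi\le0\}$ differs from an interval by a set of measure at most $C_A\Delta$.*

**Proposition 4.1.** *For either partition, and for $\ell_0$ small enough, every path with $J(\gamma)\le\ell_0$ satisfies*
$$|J_P(\gamma)-J(\gamma)|\le C\big(h^{3/2}+h^{3/4}E(\gamma)^{1/2}\big).$$

Both theorems follow by summing this estimate along a path.

**Remark 4.1.** Both theorems remain true if $u(z_\alpha)$ is replaced by the average of $u$ over $R_\alpha$.

**Remark 4.2.** Suppose that a flow admits the coordinates in (H) and that its curves of constant speed have nonzero curvature. Then $\eta u$ satisfies (H) for all small $\eta>0$, because $\kappa(\eta u)=O(\eta)$. An incompressible example is $\eta(x_1,-x_2)$ on a domain $\Omega\subset\{x_1>|x_2|\}$.

## 5 Lower Bounds

In this section the cost is travel time and $\varepsilon$ is small. We use the radial flows $u(x)=\lambda(x-o)$ in $\mathcal U$, with $\lambda>0$. They are affine, so averaging over a cell is the same as sampling at its centroid. We assume only one half of the first inequality in (1):
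$$T(x,y)\le T_P(x,y)+\varepsilon\qquad\text{for all }x,y\in\Omega. \tag{3}$$

**Theorem 5.1.** *There are $2d$ radial flows in $\mathcal U$ with the following property. Suppose that a partition with $N$ cells satisfies (3) for all of them, using the same cells and sample points. If $d\le3$, or if the partition is $K$-regular, then $N\ge c\,\varepsilon^{-2d/3}$.*

The next result allows the cells and the sample points to depend on the flow in any way.

**Theorem 5.2.** *Let $u\in\mathcal U$ be a radial flow with $o\notin\Omega$. Every partition with $N$ cells that satisfies (3) has*
$$N\ge c\,\varepsilon^{-(3d+1)/6}\,\log(1/\varepsilon)^{-2/3}.$$
*If it is $K$-regular, then $N\ge c\,\big(\varepsilon\log(1/\varepsilon)\big)^{-2d/3}$.*

Optimal paths in a radial flow are straight, so $\kappa(u)=0$. When $d=2$ and $o\notin\Omega$, hypothesis (H) holds with $\varphi_2$ the polar angle about $o$. Theorems 4.2 and 5.2 therefore give the same exponent $7/6$ for this flow. The second part of Theorem 5.2 shows that elongated cells are needed to reach it.

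The proofs rest on three lemmas. Fix a closed ball $B_0$ in the interior of $\Omega$. Assign each $x\in B_0$ to the first cell $R_\alpha$ containing it, and put $w(x)=z_\alpha-x$.

**Lemma 5.3.** *Suppose that (3) holds for a radial flow with $o\notin B_0$. Then $|z_\alpha-x|\le C\sqrt\varepsilon$ whenever $x\in R_\alpha\cap B_0$. For every segment $I\subset B_0$ and every ball $B$ of radius $r$,*
$$\int_I(x-o)\cdot w\ge-C\varepsilon,\qquad\int_{B\cap B_0}(x-o)\cdot w\le C\varepsilon r^{d-1}. \tag{4}$$

Write $\|\sigma\|_s^2=\int|\xi|^{2s}|\hat\sigma(\xi)|^2d\xi$ and $X_e\sigma(y)=\int\sigma(y+te)\,dt$. For bounded, compactly supported $\sigma$, the Fourier slice theorem and Plancherel's theorem give the standard identity [16]
$$\|\sigma\|_{-1/2}^2=c_d\int_{S^{d-1}}\int_{e^\perp}|X_e\sigma|^2\,dy\,de. \tag{5}$$
This turns two-sided bounds on line integrals into a norm bound. A planner exploits errors of only one sign, so we also need a one-sided version.

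**Lemma 5.4.** *Let $\sigma$ be Borel and supported in the unit ball, with $|\sigma|\le1$. Suppose that $\int_I\sigma\ge-\varepsilon$ for every segment $I$, and that $\int_B\sigma\le\varepsilon r^{d-1}$ for every ball $B$ of radius $r$. Then $\|\sigma\|_{-1/2}\le C\varepsilon\log(1/\varepsilon)$.*

**Lemma 5.5.** *Let $\sigma$ be bounded and compactly supported. Suppose that $\sigma$ is affine, with oscillation $\omega_\alpha$, on the interior of each of finitely many convex bodies $R_\alpha$ with disjoint interiors. If $r_\alpha$ is the inradius of $R_\alpha$, then*
$$\sum_\alpha|R_\alpha|\,\omega_\alpha^2\,r_\alpha\le C\|\sigma\|_{-1/2}^2 .$$

**Remark 5.1.** Consider a Cartesian grid of side $h$, sampled at the centers, and a radial flow with $(x-o)_1\ge c$ on $B_0$. Take a segment of fixed length parallel to $e_2$, on the line through a row of centers shifted by $he_1/4$. The first integral in (4) is then at most $-ch+O(h^2)$. Hence $\varepsilon\ge ch$, and the grid needs order $\varepsilon^{-d}$ cells.

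## 6 Conclusion

For steady $C^2$ flows slower than the vehicle on a convex domain, the shape of the cells determines the order of accuracy of a partitioned model. With flow-independent cells and sample points, the optimal number of cells has order $\varepsilon^{-4/3}$ in the plane and $\varepsilon^{-2}$ in space. A Cartesian grid can need $\varepsilon^{-2}$ and $\varepsilon^{-3}$. Under (H), fitting the cells to a planar flow lowers the count to $\varepsilon^{-7/6}$, and this exponent cannot be improved for radial flows.

These results count cells and do not bound the work of planning on them. They do not cover currents stronger than the vehicle, and the lower bounds do not cover cell values fitted freely. The optimal exponent also remains open for general fitted partitions, and for elongated flow-independent cells when $d\ge4$.

## Appendix

**Proof of Lemma 3.1.** The first assertions follow from the formulas, since $s>|q|$ and $t\mapsto t_+^2$ is $C^{1,1}$.

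The function $F^t(q,\cdot)$ is the square root of a positive definite quadratic form plus a linear term. Its Hessian at a unit vector $a$ is therefore uniformly positive definite on $a^\perp$. The function $F^e$ is locally $C^{1,1}$ and equals, at each point, either $2s|a|-2q\cdot a$ or $(1+C_0)F^t$. So it has the same property almost everywhere.

Since $F_a\cdot a=F$, we obtain
$$G_{aa}=2F_a\otimes F_a+2FF_{aa}\ge4c\,\mathrm{Id}\quad\text{a.e.},$$
with $c$ depending only on $\vartheta$ and $C_0$. By homogeneity, all second derivatives of $G$ are bounded for bounded $a$. Young's inequality absorbs the mixed derivatives and gives the convexity. ∎

**Proof of Lemma 3.2.** Existence follows from the Arzelà–Ascoli theorem and lower semicontinuity. By the Cauchy–Schwarz inequality, an optimal path of constant speed minimizes $\int G$ on every subinterval, among paths with the same endpoints.

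(a) Let $\gamma$ be optimal with unit speed. On a subinterval $I$, let $\zeta$ be its affinely parametrized chord, which lies in $\Omega$. Put $\delta=\gamma-\zeta$ and $\Lambda_1=\|Du\|_\infty$. Then
$$0\ge\int_I\big(G(\gamma,\gamma')-G(\zeta,\zeta')\big)\ge\int_I\big(c|\delta'|^2+G_a(\gamma,\zeta')\cdot\delta'-C\Lambda_1|\delta|\big).$$
The vector $G_a(\gamma,\zeta')$ varies by at most $C\Lambda_1|I|$. Also $\int_I\delta'=0$ and $|\delta|\le\int_I|\delta'|$. Thus
$$\int_I|\delta'|^2\le C\Lambda_1|I|\int_I|\delta'| .$$
So the mean oscillation of $\gamma'$ on every $I$ is at most $C\Lambda_1|I|$. Telescoping over dyadic subintervals shows that $\gamma'$ is $C\Lambda_1$-Lipschitz.

(b) Put $\delta=\gamma-\gamma_*$ and $T=J(\gamma_*)$. We have
$$\int G(\gamma,\gamma')-\int G(\gamma_*,\gamma_*')=\ell-T^2/\ell\le2E(\gamma).$$
Compare $\gamma_*$ with $(\gamma+\gamma_*)/2$, which lies in $\Omega$. The convexity in Lemma 3.1 gives
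$$c\int|\delta'|^2\le E(\gamma)+C\int|\delta|^2 .$$
Since $\sup|\delta|^2\le\ell\int|\delta'|^2$, the last term is absorbed when $\ell_0$ is small. ∎

**Proof of Proposition 3.1.** The sites are $ch$-separated, because points of different patches are separated by $\Gamma$. They are $Mh$-dense in the neighborhood $\bigcup_jB_j$ of $\Omega$. A Voronoi cell meeting $\Omega$ therefore contains a ball of radius $ch/2$ and lies within $Mh$ of its site. This proves the first assertion.

For $x\in Q_j$, let $z'$ be the preimage under $\Phi^j$ of a lattice point nearest to $\Phi^j(x)$. If $\operatorname{dist}(x,\Gamma)>2Mh$, then $z'$ is a site from step 1. Hence all sites added in step 2 lie within $2Mh$ of $\Gamma$.

If $\operatorname{dist}(x,\Gamma)>3Mh$, it follows that any nearest site $z$ comes from step 1 and lies in $Q_j$. We have $|z-x|\le|z'-x|\le Mh$, and inversion satisfies
$$|\Phi^j(z)-\Phi^j(x)|=\frac{|z-x|}{|z-o_j|\,|x-o_j|}.$$
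Therefore $|\Phi^j(z)-\Phi^j(x)|\le(1+Ch)|\Phi^j(z')-\Phi^j(x)|$, which gives
$$\sum_i\Big(|\varphi_i^j(z)-\varphi_i^j(x)|^2-\operatorname{dist}(\varphi_i^j(x),h\mathbb Z)^2\Big)\le Ch^3. \tag{6}$$
All terms are nonnegative. If $\varphi_i^j(z)$ is not a multiple of $h$ nearest to $\varphi_i^j(x)$, the $i$th term is at least $2h\operatorname{dist}(\varphi_i^j(x),h(\mathbb Z+\frac12))$. This proves (2). ∎

**Proof of Proposition 3.2.** We have $|\Psi_h-\Psi|\le Ck^2$. Each partial derivative of $\Psi_h$ is a convex combination of difference quotients of $\Psi$, so $|D\Psi_h-D\Psi|\le Ck$.

Thus $\Phi\circ\Psi_h-\mathrm{id}$ is $O(k^2)$ and has local Lipschitz constant $O(k)$. For small $h$, the map $\Phi\circ\Psi_h$ is injective on a fixed neighborhood of $\Phi(\Omega)$. By the contraction principle, its image covers a smaller fixed neighborhood. The estimates for $Y$ follow.

A bilinear map with nonvanishing Jacobian sends a rectangle onto a convex quadrilateral. There are $O(1/(hk))$ relevant rectangles. ∎

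**Proof of Lemma 4.3.** (a) Put $\delta=h^{1/2}$ and $\chi=g/(g^2+\delta^2)$. The hypothesis on $g$ gives $\int_I(g^2+\delta^2)^{-1}\le C/\delta$. Consequently
$$\sup|\chi|+\int_I|\chi'|+\int_I\chi^2\le C/\delta .$$
Let $\beta_0=\beta-\mu$, with bounded primitive $\mathcal B$. The constant $\mu$ contributes $O(h)$. Insert
$$1=\chi\phi'-\chi r+\frac{\delta^2}{g^2+\delta^2}$$
into $\int b\,\beta_0(\phi)$. The first term gives $\int b\chi\,(\mathcal B\circ\phi)'$, which is $O(h/\delta)$ after integration by parts. The second gives $O(\delta^{-1/2}\|r\|_2)$, and the third gives $O(\delta)$.

(b) We may assume that the set is nonempty. Let $t_1,t_2$ be its first and last points, and let $Z=[t_1,t_2]\cap\{\phi>0\}$. The function $\phi_+$ is nonnegative and vanishes at $t_1$ and $t_2$, so
$$\int_Z\operatorname{sign}(t-t_0)\,\phi'=\int_{t_1}^{t_2}\operatorname{sign}(t-t_0)\,(\phi_+)'\le0 .$$
Hence
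$$\frac{|Z|^2}{4A}\le\int_Z|g|\le\int_Z|r|\le|Z|^{1/2}\|r\|_2 .$$
This gives $|Z|\le C\|r\|_2^{2/3}$, and $\|r\|_2^{2/3}=(h^{1/2})^{1/3}(h^{-1/4}\|r\|_2)^{2/3}\le\Delta$. ∎

**Proof of Proposition 4.1.** Parametrize $\gamma$ at unit speed on $[0,\ell]$ and write $E=E(\gamma)$. The cells have diameter $O(h^{3/4})$. If $E>\ell/2$, the error is therefore at most $Ch^{3/4}\ell\le Ch^{3/4}E^{1/2}$, and we are done.

Otherwise the path $\gamma_*$ of Lemma 3.2 has speed in $[\frac12,1]$. Put $\mathrm e=|\gamma-\gamma_*|+|\gamma'-\gamma_*'|$, so that $\|\mathrm e\|_2\le CE^{1/2}$. Let $z(t)$ be a measurable choice of sample point attaining the minimum in $J_P$.

*Bent phases.* Suppose that $\varphi$ is $\kappa(u)$-bent on a compact convex set containing both paths. Let $g=(\varphi\circ\gamma_*)'$ and $\tau=\gamma_*'/|\gamma_*'|$. Splitting $\gamma_*''$ into tangential and normal parts gives
$$g'\ge|\gamma_*'|^2\big(D^2\varphi(\tau,\tau)-\kappa(u)|\nabla\varphi|\big)-C|g| .$$
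By compactness, $g'\ge c$ almost everywhere on $\{|g|\le c\}$. So $g$ crosses levels in $[-c,c]$ only upwards. It follows that $g$ satisfies the hypothesis of Lemma 4.3, with $t_0$ its zero or a suitable endpoint.

Also $|(\varphi\circ\gamma)'-g|\le C\mathrm e$. Thus Lemma 4.3 applies to $\phi=\varphi\circ\gamma$ on every subinterval, with
$$\Delta\le C\Delta_0,\qquad\Delta_0=h^{1/2}+h^{-1/4}E^{1/2}.$$
It remains to bound the error by $Ch\Delta_0$.

*The bent grid.* Only indices $j$ for which $\gamma$ meets $B(p_j,2\rho)$ matter. For these, both paths stay in $B(p_j,4\rho)$ if $\ell_0$ is small.

Call a time exceptional if $\gamma(t)$ violates a hypothesis of (2). At such a time, either some $\psi_j(\gamma)$ lies in $[-Ch,Ch]$, or some $\varphi^j_i(\gamma)$ lies within $Ch^2$ of $h(\mathbb Z+\frac12)$. Apply Lemma 4.3(a) to the indicators of these two sets, with $\mu=0$ and $\mu=O(h)$ respectively. The exceptional times have measure $O(\Delta_0)$, so they contribute $O(h\Delta_0)$.

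At any other time with $\gamma(t)\in Q_j$, formula (2) and Taylor's theorem give
$$F(u(z),\gamma')-F(u(\gamma),\gamma')=-h\sum_ib_i^j(t)\,\big\langle\varphi_i^j(\gamma)/h\big\rangle+O(h^2+h\,\mathrm e),$$
where
$$b_i^j=F_q(u(\gamma_*),\gamma_*')\cdot Du(\gamma_*)\,D\Phi^j(\gamma_*)^{-1}e_i .$$
The functions $b_i^j$ are uniformly bounded and Lipschitz, by Lemmas 3.1 and 3.2.

Apply Lemma 4.3(b) to the functions $\psi_i\circ\gamma$. It shows that $\{t:\gamma(t)\in Q_j\}$ differs from a union of at most $m$ intervals by a set of measure $O(\Delta_0)$. On each of these intervals, apply Lemma 4.3(a) with $\beta=\langle\cdot/h\rangle$ and $\mu=0$. The total is $O(h\Delta_0)$.

*The fitted partition.* Let $W=u\circ\Psi$, and evaluate its derivatives at $\Phi(\gamma)$. Proposition 3.2 gives
$$u(z)-u(\gamma)=-hS_1\,\partial_1W-kS_2\,\partial_2W+O(k^2).$$
Here $S_1=\langle Y_1(\gamma)/h\rangle$ and $S_2=\langle Y_2(\gamma)/k\rangle$, except that either value $\pm\frac12$ may occur on a grid line. Expanding $F$ to first order leaves another error $O(k^2)=O(h^{3/2})$.

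For the first term, use $\phi=Y_1\circ\gamma$ and $g=(\varphi_1\circ\gamma_*)'$. Now $|\phi'-g|\le C(\mathrm e+k)$, so again $\Delta\le C\Delta_0$. As above, Lemma 4.3(a) bounds the contribution by $Ch\Delta_0$. The times spent on the grid lines of $Y_1$ have measure $O(\Delta_0)$, by the same lemma applied to the indicator of $h(\mathbb Z+\frac12)$.

For the second term, $|W|$ depends only on the first coordinate, so $\partial_2W\perp u$. Since $\nabla\varphi_2\perp u$ as well, $\partial_2W$ is a Lipschitz multiple of $\nabla\varphi_2$. Now $F$ depends on $q$ only through $|q|^2$ and $q\cdot a$. Therefore
$$F_q(u(x),a)\cdot\partial_2W=n(x,a)\,\nabla\varphi_2(x)\cdot a,$$
where $n$ is Lipschitz for $a$ bounded away from $0$ and $\infty$. Up to $O(k^2+kE^{1/2})$, the contribution of this term is
$$-\int_0^\ell n(\gamma_*,\gamma_*')\;k\big\langle Y_2(\gamma)/k\big\rangle\,(Y_2\circ\gamma)'\,dt .$$
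The ambiguity in $S_2$ is irrelevant, because $(Y_2\circ\gamma)'=0$ at almost every time spent on a grid line of $Y_2$. The function $k\langle\cdot/k\rangle$ has a primitive of size $O(k^2)$, so integration by parts bounds the integral by $Ck^2$. Finally, $k^2+kE^{1/2}=h\Delta_0$. ∎

**Proof of Theorems 4.1 and 4.2.** Split a path of excess $E$ into at most $1+J(\gamma)/\ell_0\le C(1+E)$ arcs of cost at most $\ell_0$. By the triangle inequality, their excesses $E_j$ sum to at most $E$. Proposition 4.1 bounds the error on the $j$th arc by $Ch^{3/2}+E_j/4$. For small $h$, summation gives
$$|J_P(\gamma)-J(\gamma)|\le\delta+\tfrac12E(\gamma),\qquad\delta=Ch^{3/2}.$$
Taking $\gamma$ optimal gives $T_P\le T+\delta$. For an arbitrary path,
$$J_P(\gamma)\ge T+\tfrac12E(\gamma)-\delta .$$
Hence $T_P\ge T-\delta$ and $E(\gamma)\le2(J_P(\gamma)-T_P)+4\delta$. Choose $h$ so that $4\delta=\varepsilon$. Propositions 3.1 and 3.2 give the numbers of cells. ∎

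**Proof of Remark 4.1.** In the bent grid, consider a site $z$ farther than $4Mh$ from $\Gamma$. The matrix $D\Phi^j(z)$ is a similarity. By (2) and (6), the cell of $z$ therefore lies between two cubes centered at $z$ whose sides differ by $O(h^2)$. So its average flow is $u(z)+O(h^2)$. The other cells lie within $5Mh$ of $\Gamma$, where the proof needs only a flow error $O(h)$.

In the fitted partition, the Jacobian of $\Psi_h$ is constant on each rectangle up to a factor $1+O(k)$. So the average flow is $u(z_\alpha)+O(k^2)$. Both changes are within the errors already allowed. ∎

**Proof of Lemma 5.3.** Translate so that $o=0$. A trajectory of $\dot x=\lambda x+v$ satisfies
$$x(t)-e^{\lambda t}x(0)=\int_0^te^{\lambda(t-t')}v(t')\,dt' .$$
The reachable set at time $t$ is thus a ball. A point is first reached on its boundary, and only by a constant unit control, whose trajectory is straight. So segments are the optimal paths.

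By (3), every segment $I\subset\Omega$ with unit direction $e$ satisfies
$$\int_I\big(F(u(z_\alpha),e)-F(u(x),e)\big)\ge-\varepsilon, \tag{7}$$
for any measurable choice of cells $R_\alpha\ni x$.

Let $x\in R_\alpha\cap B_0$ and $z_\alpha=x+Le$ with $L>0$. At $x+te$, the sampled flow exceeds the true one by $\lambda(L-t)e$. A tailwind adds directly to the ground speed $1/F$, so the integrand in (7) is at most $-c(L-t)$. Integrating over $0\le t\le\min(L,c)/2$ gives $L\min(L,c)\le C\varepsilon$. Hence $L\le C\sqrt\varepsilon$.

Taylor's theorem now turns (7) into
$$\int_IF_q(u,e)\cdot w\ge-C\varepsilon\qquad(I\subset B_0). \tag{8}$$

Such inequalities survive multiplication by a nonnegative bounded Lipschitz weight. Indeed, if all integrals of $f$ over subsegments are at least $-\varepsilon$, then a primitive of $f$ is within $\varepsilon$ of its running maximum. The running maximum is nondecreasing, and the difference is handled by integration by parts.

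For unit $e$, the formula for $F^t$ gives $F(q,e)F(q,-e)=1/(1-|q|^2)$. Logarithmic differentiation yields
$$\frac{F_q(q,e)}{F(q,e)}+\frac{F_q(q,-e)}{F(q,-e)}=\frac{2q}{1-|q|^2}.$$
Apply (8) to both orientations of $I$, with the weights $(1-|u|^2)/F(u,\pm e)$, and add. This gives the first inequality in (4).

On an outward ray $x=te$ we have $F_q(u,e)=-e/(1+\lambda t)^2$. So (8), with the weight $t^d(1+\lambda t)^2$, gives
$$\int_I(x\cdot w)\,t^{d-1}dt\le C\varepsilon$$
on radial segments. The convex set $B\cap B_0$ meets each ray in a segment and subtends a solid angle $O(r^{d-1})$. Integration in polar coordinates gives the second inequality. ∎

**Proof of Lemma 5.4.** Convolve $\sigma$ with a nonnegative mollifier of radius $\varepsilon^2$. This preserves the two integral hypotheses and changes $\sigma$ by $O(\varepsilon)$ in the norm $\|\cdot\|_{-1/2}$. We may thus assume that $\sigma$ is smooth, supported in the ball of radius $2$, and satisfies $|\nabla\sigma|\le C\varepsilon^{-2}$.

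*Step 1: a positive density for each direction.* For a unit vector $e$, put
$$A_e(x)=\int_{-\infty}^0\sigma(x+te)\,dt,\qquad M_e(x)=\sup_{t\le0}A_e(x+te),$$
and let $b_e=A_e-M_e$ and $\nu_e=\partial_eM_e$. Then
$$\sigma=\nu_e+\partial_eb_e,\qquad|b_e|\le\varepsilon,\qquad0\le\nu_e\le\sigma_+ . \tag{9}$$
The hypothesis on balls gives
$$\int_B\nu_e\le C\varepsilon r^{d-1},\qquad\text{and in particular}\quad\|\nu_e\|_1\le C\varepsilon. \tag{10}$$
Moreover, $-\varepsilon\le X_e\sigma\le X_e\nu_e$. By (5),
$$\|\sigma\|_{-1/2}^2\le C\varepsilon^2+C\int_{S^{d-1}}\int_{\mathbb R^d}\int_0^4\nu_e(x)\,\nu_e(x+te)\,dt\,dx\,de .$$
The range $t\le\varepsilon$ contributes $O(\varepsilon^2)$.

Fix a smooth $\eta\ge0$ supported in $[\frac12,4]$ and equal to $1$ on $[1,2]$. The remaining range is covered by $O(\log(1/\varepsilon))$ dyadic scales $\ell\le4$. It suffices to prove, for each of them, that
$$\mathcal I_\ell=\int_{S^{d-1}}\int_{\mathbb R^d}\int_0^\infty\eta(t/\ell)\,\nu_e(x)\,\nu_e(x+te)\,dt\,dx\,de\le C\varepsilon^2\log(1/\varepsilon). \tag{11}$$

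*Step 2: angular kernels.* Let $\theta_j=2^j\varepsilon^3$ for $0\le j\le n$, where $\theta_n\in(\frac12,1]$. Choose smooth probability kernels $q_j(e,e')$ on the sphere that depend only on $e\cdot e'$, are supported in $|e-e'|\le\theta_j$, and satisfy
$$q_j\le C\theta_j^{1-d},\qquad|\nabla q_j|\le C\theta_j^{-d}.$$
Define $\pi_0=q_0$ and
$$\pi_{j+1}(e,\omega)=\int q_{j+1}(e,e')\,\pi_j(e',\omega)\,de' .$$
Each $\pi_j$ is rotation invariant, and hence symmetric. It is supported in $|e-\omega|\le2\theta_j$ and inherits both bounds from $q_j$. Set
$$H_{j,e}(y)=\eta(|y|/\ell)\,|y|^{1-d}\,\pi_j(e,y/|y|).$$

We claim that
$$\|\partial_{e'}H_{j,e}\|_1\le C\qquad\text{if }|e-e'|\le2\theta_j. \tag{12}$$
The support of $H_{j,e}$ has volume $O(\ell^d\theta_j^{d-1})$. The radial derivative is $O(\ell^{-d}\theta_j^{1-d})$, and the angular derivative is $O(\ell^{-d}\theta_j^{-d})$. On the support, $e'$ has angular component $O(\theta_j)$. This proves (12).

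*Step 3: doubling the angle.* Put
$$\mathcal Q_{j,e}(\nu)=\iint\nu(x)H_{j,e}(y)\,\nu(x+y)\,dy\,dx,\qquad\mathcal E_j=\int\mathcal Q_{j,e}(\nu_e)\,de .$$
Uniformly in $x$,
$$\begin{aligned}
\int\eta(t/\ell)\,\nu_e(x+te)\,dt&=\int\eta(t/\ell)\,\sigma(x+te)\,dt+O(\varepsilon)\\
&=\int H_{0,e}(y)\,\sigma(x+y)\,dy+O(\varepsilon)\\
&=\int H_{0,e}(y)\,\nu_e(x+y)\,dy+O(\varepsilon).
\end{aligned}$$
The first equality uses (9), the second uses $\theta_0|\nabla\sigma|\le C\varepsilon$, and the third uses (9) and (12). With (10), this gives $\mathcal I_\ell=\mathcal E_0+O(\varepsilon^2)$.

By (9),
$$\nu_e-\nu_{e'}=\partial_{e'}b_{e'}-\partial_eb_e .$$
If $|e-e'|\le2\theta_j$, then (12) shows that the convolution of this difference with $H_{j,e}$, or with its reflection, is uniformly $O(\varepsilon)$. Using (10) again, we get
$$\mathcal Q_{j,e}(\nu_e)=\mathcal Q_{j,e}(\nu_{e'})+O(\varepsilon^2).$$
Multiply by $q_{j+1}(e,e')$ and integrate over $e$ and $e'$. Since $\int q_{j+1}(e,e')H_{j,e}\,de=H_{j+1,e'}$, the result is
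$$\mathcal E_j=\mathcal E_{j+1}+O(\varepsilon^2).$$

Finally, $H_{n,e}$ is $O(\ell^{1-d})$ and is supported in a ball of radius $4\ell$. So (10) gives $\mathcal E_n\le C\varepsilon^2$. Since $n=O(\log(1/\varepsilon))$, this proves (11). ∎

**Proof of Lemma 5.5.** By John's theorem, there is an affine map $A_\alpha$ such that $R_\alpha$ contains the image of the unit ball and is contained in the image of the ball of radius $d$. The smallest singular value of $A_\alpha$ is at least $r_\alpha/d$, and $|\det A_\alpha|$ is comparable to $|R_\alpha|$.

Write $\sigma(A_\alpha y)=\sigma_\alpha+g_\alpha\cdot y$, so that $|g_\alpha|\ge\omega_\alpha/(2d)$. Fix a nonzero smooth radial function $\eta\ge0$ supported in the open unit ball. Define
$$f_\alpha(A_\alpha y)=r_\alpha\,(g_\alpha\cdot y)\,\eta(y),\qquad m_\alpha=|R_\alpha|\,|g_\alpha|^2r_\alpha .$$
Then
$$\int\sigma f_\alpha\ge c\,m_\alpha,\qquad\|f_\alpha\|_{1/2}^2\le C\|f_\alpha\|_{L^2}\|\nabla f_\alpha\|_{L^2}\le Cm_\alpha .$$

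Recall that $\|f\|_{1/2}^2$ is a constant multiple of $\iint|f(x)-f(y)|^2|x-y|^{-d-1}\,dx\,dy$. For each pair $x,y$, at most two of the differences $f_\alpha(x)-f_\alpha(y)$ are nonzero. Hence $\|\sum f_\alpha\|_{1/2}^2\le C\sum m_\alpha$. Duality gives
$$\sum m_\alpha\le C\|\sigma\|_{-1/2}\Big(\sum m_\alpha\Big)^{1/2},$$
which proves the lemma. ∎

**Proof of Theorems 5.1 and 5.2.** Take $B_0$ with center $p$ and radius less than $1/(2d)$. We sum only over cells that meet the concentric ball of half the radius. By Lemma 5.3 and convexity, these cells lie in $B_0$ and have diameters $L_\alpha\le C\sqrt\varepsilon$. Their total volume is at least $c$, so Jensen's inequality gives
$$\sum_\alpha|R_\alpha|^{1+t}\ge cN^{-t}\qquad\text{for each fixed }t>0. \tag{13}$$
John's theorem gives $|R_\alpha|\le CL_\alpha^{d-1}r_\alpha$.

*Theorem 5.1.* Use the centers $o=p\mp e_j$, $j=1,\dots,d$, with $\lambda$ small enough that the flows belong to $\mathcal U$. The function $w$ is the same for all of them. For $y=x-p$ and any unit vector $b$,
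$$b=\sum_{j,\pm}\Big(1\pm\tfrac12(b_j-2d\,y_j)\Big)(y\pm e_j).$$
The coefficients are positive and Lipschitz on $B_0$. Apply the first inequality in (4) with these weights, for $b$ and for $-b$. We obtain
$$\Big|\int_Iw\Big|\le C\varepsilon\qquad\text{for every segment }I\subset B_0 .$$
By (5), each component of $w1_{B_0}$ has $\|\cdot\|_{-1/2}$-norm $O(\varepsilon)$.

On each cell, some component of $w$ has oscillation at least $L_\alpha/\sqrt d$. Lemma 5.5 therefore gives
$$\sum_\alpha|R_\alpha|\,L_\alpha^2\,r_\alpha\le C\varepsilon^2 .$$
If $d\le3$, or if the partition is $K$-regular, then $L_\alpha^2r_\alpha\ge c|R_\alpha|^{3/d}$. By (13), $N^{-3/d}\le C\varepsilon^2$.

*Theorem 5.2.* Let $\sigma=(z_\alpha-o)\cdot w$ on $B_0$, and $\sigma=0$ elsewhere. On $B_0$ we have $\sigma=(x-o)\cdot w+O(\varepsilon)$. By (4), $\sigma$ satisfies the hypotheses of Lemma 5.4 after translation and division by a constant.

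On each cell, $\sigma$ is affine with gradient $o-z_\alpha$, so $\omega_\alpha\ge c\,r_\alpha$. Lemmas 5.4 and 5.5 give
$$\sum_\alpha|R_\alpha|\,r_\alpha^3\le C\varepsilon^2\log^2(1/\varepsilon).$$
In general $r_\alpha\ge c|R_\alpha|\,\varepsilon^{-(d-1)/2}$. Then (13) yields
$$N^{-3}\le C\varepsilon^{(3d+1)/2}\log^2(1/\varepsilon).$$
For a $K$-regular partition, $r_\alpha\ge c|R_\alpha|^{1/d}$, and (13) yields $N^{-3/d}\le C\varepsilon^2\log^2(1/\varepsilon)$. These are the two stated bounds. ∎
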